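# Shared Q-Functions for Zero-Sum Differential Games with Nonsmooth Value: A Short-Memory Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized Q-learning in pure policies needs one Q-function that fits both the minimax and the maximin Bellman equations. Plaksin and Kalev (2024) found such a function for differential games that satisfy Isaacs's condition and have a continuously differentiable value. We show that their conclusion can fail without differentiability, even for a scalar game with polynomial data. We then prove that it holds for every game under Isaacs's condition if the Q-function may read the last $k$ transitions. The greedy policies still depend only on the current position, and the Q-function splits into one term per agent even when the dynamics do not. For Lipschitz data and time step $h$, the best achievable Bellman error per unit time has worst-case order exactly $k^{-1/2}+h^{1/2}$.

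## 1. Introduction

Robust reinforcement learning treats disturbances as the actions of an adversary, which turns a control task into a zero-sum game. If the payoff must be guaranteed on every run, the agents need pure policies. These are governed by two different Bellman equations, a minimax one and a maximin one, so it is not clear that the agents can share a Q-function.

Plaksin and Kalev (2024) gave a positive answer for time-discretized differential games. Under Isaacs's condition, one function solves both equations with error $\varepsilon$ per unit time, and its greedy policies are nearly optimal. If the actions enter the dynamics and the running cost additively, the function is also additive in the actions. Their theorem assumes that the value function is continuously differentiable. This is a serious restriction. It fails, for instance, in all five classical games in their experiments, whose terminal costs are not differentiable.

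This paper determines what the theorem becomes without that assumption. Our contributions are the following.

- We remove both the differentiability and the additivity assumptions by letting the Q-function read a short window of past transitions (Theorem 1). Both Bellman inequalities hold at every transition, and the greedy policies use no memory.
- For Lipschitz data, a window of $O(\varepsilon^{-2})$ steps suffices, however small the step is. We prove a matching lower bound. We also show that some memory is necessary even for smooth data (Theorem 3).
- Without memory, we construct a Q-function whose greedy policies are near-optimal at the sharp rate and whose Bellman error per unit time tends to zero almost everywhere (Theorem 2). This result contains the theorem of Plaksin and Kalev.

## 2. Related Work

The closest result is Theorem 4.1 of Plaksin and Kalev (2024), whose setting we keep. Their Q-function is a first-order expansion of the value, so their construction does not extend to singular points. We know of no earlier version of that theorem for nonsmooth values.

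Near-optimal feedback for each agent separately is well understood. It can be built by extremal aiming (Krasovskii and Subbotin, 1988) or from inf- and sup-convolutions of the value (Garnysheva and Subbotin, 1994; Clarke et al., 1997). Our Lemma 1 is a variant of the latter technique. The $O(h^{1/2})$ accuracy of discretized values and strategies is also known (Souganidis, 1985; Maldonado López and Oliu-Barton, 2013). Bokanowski and Warin (2024) obtain $O(h)$ for additive dynamics with convex velocity sets. These estimates do not give a shared Q-function, which requires one-step errors of size $o(h)$ in both equations.

Our construction uses several existing ideas. Carrying a promised payoff as a state variable is standard in repeated games (Abreu et al., 1990). We update the promise by projection onto a moving interval, which is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). Mailath et al. (2005) showed that pure contemporaneous perfect $\varepsilon$-equilibria become exact after a small change of the payoffs. That change may depend on the whole history, whereas our concern is how little history suffices. Recent observations are a common input to Q-networks (Mnih et al., 2015), and additive Q-functions come from Sunehag et al. (2017). Finally, our lower bound uses the sign-choosing strategy from the games of Spencer (1977) and Kohn and Serfaty (2006).

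## 3. Positional Differential Games

For an initial position $(\tau,w)\in[0,T]\times\mathbb R^n$, consider the game

$$
\dot x(t)=f(t,x(t),u(t),v(t)),\quad x(\tau)=w,\qquad J=\sigma(x(T))+\int_\tau^T f^0(t,x(t),u(t),v(t))\,dt. \tag{1}
$$

The first agent chooses $u(t)$ in a compact set $\mathcal U$ and minimizes $J$. The second chooses $v(t)$ in a compact set $\mathcal V$ and maximizes $J$. We use the standing assumptions of Plaksin and Kalev:

- $f$, $f^0$ and $\sigma$ are continuous;
- $f$ and $f^0$ are Lipschitz in $x$ on bounded sets, uniformly in the other variables;
- $\|f\|+|f^0|\le c_f(1+\|x\|)$ for some $c_f>0$.

Put $\chi(t,x,u,v,s)=\langle f(t,x,u,v),s\rangle+f^0(t,x,u,v)$. Isaacs's condition requires that, for all $t,x,s$,

$$
\min_{u\in\mathcal U}\max_{v\in\mathcal V}\chi(t,x,u,v,s)=\max_{v\in\mathcal V}\min_{u\in\mathcal U}\chi(t,x,u,v,s)=:H(t,x,s). \tag{2}
$$

It holds in particular in the additive case

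$$
f=f_1(t,x,u)+f_2(t,x,v),\qquad f^0=f^0_1(t,x,u)+f^0_2(t,x,v). \tag{3}
$$

Under (2), the game has a value $V(\tau,w)$ in positional strategies. It is the unique minimax, or equivalently viscosity, solution of $\partial_tV+H(t,x,\nabla_xV)=0$, $V(T,\cdot)=\sigma$ (Subbotin, 1995).

We need two more known facts. Suppose that $f,f^0,\sigma$ are bounded, uniformly continuous and Lipschitz in $x$. The upper and lower values in nonanticipative strategies solve the same Cauchy problem, so both equal $V$. By Theorems 3.1 and 3.2 of Evans and Souganidis (1984), $V$ is then Lipschitz in $(t,x)$, with a constant determined by $T$ and the bounds and Lipschitz constants of the data. Moreover, for $t<t'$,

$$
V(t,x)=\inf_{\mathfrak u}\sup_{v(\cdot)}\Big\{\int_t^{t'}f^0\,d\xi+V(t',x(t'))\Big\}=\sup_{\mathfrak v}\inf_{u(\cdot)}\Big\{\int_t^{t'}f^0\,d\xi+V(t',x(t'))\Big\}. \tag{4}
$$

Here the motions start at $(t,x)$, and $\mathfrak u$, $\mathfrak v$ range over the agents' nonanticipative strategies.

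## 4. Shared Q-function with Short Memory

Take a partition $\Delta=\{0=t_0<\dots<t_{m+1}=T\}$. Write $h_i=t_{i+1}-t_i$ and $d=\max_i h_i$, and assume throughout that $c_fd\le1/2$. The discrete-time game is

$$
x_{i+1}=x_i+h_if(t_i,x_i,u_i,v_i),\qquad r_i=h_if^0(t_i,x_i,u_i,v_i),\qquad J^\Delta=\sigma(x_{m+1})+\sum_i r_i. \tag{5}
$$

Play may start at any node of $\Delta$, so taking $t_0=0$ loses no generality. A *history* is a sequence $\mathbf x_i=(x_0,u_0,v_0,\dots,x_{i-1},u_{i-1},v_{i-1},x_i)$ obeying (5). Since $c_fd\le 1/2$, each transition map is onto by Brouwer's theorem. Hence every state ends some history.

**Definition.** A *Q-function with memory* $\ell\ge0$ is a family of continuous functions $Q_i(\mathbf x_i,u,v)$, $0\le i\le m+1$, where $Q_i$ depends on $\mathbf x_i$ only through the entries $x_j,u_j,v_j$ with $t_j\ge t_i-\ell$, and $Q_{m+1}$ does not depend on $(u,v)$.

It is *$\varepsilon$-shared on* $D\subset\mathbb R^n$ if $|Q_{m+1}(\mathbf x_{m+1})-\sigma(x_{m+1})|\le\varepsilon T$ whenever $x_{m+1}\in D$, and

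$$
\begin{aligned}
\Big|Q_i(\mathbf x_i,u_i,v_i)-r_i-\min_u\max_vQ_{i+1}(\mathbf x_{i+1},u,v)\Big|&\le\varepsilon h_i,\\
\Big|Q_i(\mathbf x_i,u_i,v_i)-r_i-\max_v\min_uQ_{i+1}(\mathbf x_{i+1},u,v)\Big|&\le\varepsilon h_i
\end{aligned} \tag{6}
$$

for all $i\le m$ and all histories $\mathbf x_{i+1}$ with $x_i\in D$. Its *greedy sets* are $\operatorname{Argmin}_u\max_vQ_i$ and $\operatorname{Argmax}_v\min_uQ_i$.

On a uniform partition, memory $kd$ means the last $k$ transitions. Plaksin and Kalev assume (2) and $V\in C^1$. For small $d$, they obtain an $\varepsilon$-shared Q-function with memory $0$, with $Q_{m+1}=\sigma$, and with $\varepsilon T$-optimal greedy policies. Under (3), it is additive in $u$ and $v$.

To describe where memory is unnecessary, call a position $(t_*,x_*)$ *regular* if, for some $s\in\mathbb R^n$,

$$
V(t,y)-V(t,x)-\langle s,y-x\rangle=o(\|y-x\|)\quad\text{as }(t,x,y)\to(t_*,x_*,x_*).
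$$

A position is regular if $V$ is $C^1$ near it. If $\sigma\in C^1$, every position $(T,x)$ is regular (Appendix C).

**Theorem 1.** *Let (2) hold, let $D\subset\mathbb R^n$ be compact, and let $\varepsilon>0$. There are $k\ge1$ and $\delta>0$ such that every partition with $d\le\delta$ admits a Q-function with memory $kd$ satisfying a) and b).*

*a) It is $\varepsilon$-shared on $D$ and has the form*

$$
Q_i(\mathbf x_i,u,v)=Q_i^{(1)}(\mathbf x_i,u)+Q_i^{(2)}(\mathbf x_i,v). \tag{7}
$$

*Its value $W_i=\min_u\max_vQ_i=\max_v\min_uQ_i$ satisfies $|W_i-V(t_i,x_i)|\le\varepsilon T$ for $x_i\in D$.*

*b) Its greedy sets depend only on $(t_i,x_i)$. From every $(\tau,w)\in\Delta\times D$, any greedy policy of the first agent guarantees at most $V(\tau,w)+\varepsilon T$, and any greedy policy of the second guarantees at least $V(\tau,w)-\varepsilon T$. This holds in game (5). It also holds in game (1), against all measurable controls, when the greedy action is held constant between nodes.*

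*If $\sigma$ is locally Lipschitz, the following also hold.*

*c) Statements a) and b) are valid for every $k\ge1$ and every partition, with*

$$
\varepsilon=C\big(k^{-1/2}+d^{1/2}+\omega(d)\big). \tag{8}
$$

*Here $\omega$ is the modulus of continuity of $(f,f^0)$ in $t$ on a ball determined by $D,T,c_f$. The constant $C$ depends only on $T$ and on the bounds and Lipschitz constants in $x$ of $f,f^0,\sigma$ on that ball.*

*d) Fix $k$ and a compact set $K\subset[0,T]\times D$ of regular positions. For all small $d$, the function in c) can be chosen so that, whenever $(t_i,x_i)\in K$, $Q_i$ depends only on $(x_i,u,v)$ and $W_i=V(t_i,x_i)$. For this choice, (7) is asserted only under (3).*

The proof is in Appendices A–C. If $\sigma\in C^1$, statement d) with $K=\{T\}\times D$ gives the exact terminal condition $Q_{m+1}=\sigma$ on $D$. For nonsmooth $\sigma$, a terminal error cannot be avoided in general (Appendix D). If $V\in C^1$, the choice $K=[0,T]\times D$ removes the memory on all of $D$.

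The next result shows what can be achieved with no memory.

**Theorem 2.** *Let (2) hold, let $\sigma$ be locally Lipschitz, and let $D$ be compact. With $C$ and $\omega$ as in Theorem 1, every partition admits a Q-function with memory $0$ and $Q_{m+1}=\sigma$ such that the following hold.*

*a) $\min_u\max_vQ_i(x,u,v)=\max_v\min_uQ_i(x,u,v)=V(t_i,x)$ for $x\in D$. Under (3), the function has the form (7).*

*b) Statement b) of Theorem 1 holds with $\varepsilon=C(d^{1/2}+\omega(d))$.*

*c) For $t\in[t_i,t_{i+1})$ and $x\in D$, let $\mathcal E^\Delta(t,x)$ be the largest left-hand side in (6) with $x_i=x$, divided by $h_i$. Then $\mathcal E^\Delta\le C$. As $d\to0$, $\mathcal E^\Delta\to0$ at every point where $V$ is differentiable, hence almost everywhere and in $L^p([0,T)\times D)$ for every $p<\infty$. The convergence is uniform on compact sets of regular positions.*

If $V\in C^1$, all positions are regular. Theorem 2 then gives the theorem of Plaksin and Kalev, together with a rate for the policies.

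Two examples show that these results are sharp. Both have $T=1$ and satisfy (2). The first is

$$
\dot x=u+v,\qquad |u|\le1,\quad|v|\le2,\qquad J=x(1)^2. \tag{9}
$$

The second has state $x=(y,\gamma)\in\mathbb R^2$:

$$
\begin{gathered}
\dot y=u^{(1)}v^{(1)}+\gamma v^{(2)},\qquad\dot\gamma=0,\qquad J=|y(1)|+\int_\tau^1u^{(2)}v^{(1)}\,dt,\\
\mathcal U=\{u\in\mathbb R^2:\max(|u^{(1)}|,|u^{(2)}|)=1\},\qquad\mathcal V=[-1,1]^2.
\end{gathered} \tag{10}
$$

**Theorem 3.** *There is an absolute constant $c_*>0$ such that the following hold for every uniform partition with step $h\le1/20$.*

*a) In game (9), no Q-function with memory $0$ is $\frac1{10}$-shared on $[-4,4]$.*

*b) In game (10), if a Q-function with memory $kh$, $k\ge1$, is $\varepsilon$-shared on $[-4,4]\times[0,1]$, then*

$$
\varepsilon\ge c_*\big(k^{-1/2}+h^{1/2}\big).
$$

*Moreover, in the discrete-time game started at the origin, no policy of the first agent guarantees less than $V(0,0)+c_*h^{1/2}$.*

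The proof is in Appendices D and E. By a), the differentiability assumption of Plaksin and Kalev cannot simply be deleted. Since $\omega=0$ in game (10), b) shows that (8) is optimal in $k$ and $d$ simultaneously, even among Q-functions that are not additive. It also shows that the rate in Theorem 2 b) is optimal.

**Remark.** Suppose that finite sets $\mathcal U_*\subset\mathcal U$ and $\mathcal V_*\subset\mathcal V$ leave both the minimax and the maximin in (2) unchanged. The restricted game has the same $H$, and therefore the same $V$. Hence Theorems 1 and 2 also hold with these action sets.

## 5. Consequences for Two-agent Deep Q-Networks

**Existence of a good fit.** The IDQN algorithm of Plaksin and Kalev regresses a network on the average of the two targets in (6). Their DIDQN algorithm does the same with an additive network. Suppose that the last $k$ transitions are appended to the input. By Theorem 1, there is a continuous additive function whose mean squared loss is at most $\varepsilon^2d^2$ on every replay buffer with states in $D$. Neither smoothness nor (3) is needed.

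**Quality of any good fit.** Let $Q$ be any Q-function, with any memory, that is $\varepsilon$-shared on a set containing all states reachable from $(0,w)$. Backward induction shows that $\min_u\max_vQ_0$ is within $2\varepsilon T$ of the upper value of (5). Summing (6) along a play, as Plaksin and Kalev do, shows that the first agent's greedy policy guarantees $\min_u\max_vQ_0+2\varepsilon T$. For locally Lipschitz $\sigma$, Theorem 2 b) bounds the upper value, so this guarantee is at most

$$
V(0,w)+4\varepsilon T+CT\big(d^{1/2}+\omega(d)\big).
$$

The symmetric bound holds for the second agent. Thus (6) still certifies both greedy policies when memory is allowed.

## 6. Limitations

Our constructions use $V$. They prove that a suitable Q-function exists, but not that training finds it, and we report no experiments. Theorem 3 b) is a worst-case bound, and its example does not satisfy (3). A shorter window may suffice for additive games. For merely continuous $\sigma$, we give no rate.

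## Appendix A. One-step estimates

In Appendices A–C, condition (2) holds and $\sigma$ is locally Lipschitz, unless stated otherwise.

**Reduction to bounded data.** Let $D$ lie in the ball of radius $R_0$ about the origin. Along a history,

$$
(1-c_fh_i)(1+\|x_i\|)\le1+\|x_{i+1}\|\le(1+c_fh_i)(1+\|x_i\|).
$$

So a history that visits $D$ stays in the ball of radius $R_1=(1+R_0)e^{2c_fT}$. Motions of (1) that start in the ball of radius $R_1+1$ stay in the ball of radius $R_2=(2+R_1)e^{c_fT}$.

In $f,f^0,\sigma$, replace $x$ by its projection onto the ball of radius $R_2$. This preserves (2) and (3). It does not change the histories and motions just described, nor the values $V(t,x)$ for $\|x\|\le R_1+1$. All formulas in Appendices A–C use the modified data.

Let $M$ bound $\|f\|,|f^0|,|\sigma|$ and their Lipschitz constants in $x$. Let $L=L(M,T)$ be a Lipschitz constant of $V$, and put $\Lambda=2(L+M)$. Constants denoted by $C$, or implicit in $O(\cdot)$, depend only on $M$ and $T$.

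**Envelopes.** Fix $\alpha\in[d,T]$. When a position $(t_i,x)$ is fixed, we abbreviate

$$
h=h_i,\quad x'=x+hf(t_i,x,u,v),\quad r=hf^0(t_i,x,u,v),
$$

and omit $(t_i,x)$ from the arguments of $\chi$ and $H$. Define

$$
\begin{aligned}
A_i(x)&=\min_s\big\{V(t_i,x-\alpha s)+\tfrac\alpha2\|s\|^2\big\},\\
B_i(x)&=\max_s\big\{V(t_i,x+\alpha s)-\tfrac\alpha2\|s\|^2\big\},\\
a_i(x,u)&=\min_s\big\{V(t_{i+1},x-\alpha s)+\tfrac\alpha2\|s\|^2+h\max_v\chi(u,v,s)\big\},\\
b_i(x,v)&=\max_s\big\{V(t_{i+1},x+\alpha s)-\tfrac\alpha2\|s\|^2+h\min_u\chi(u,v,s)\big\},
\end{aligned}
$$

where $s$ ranges over $\mathbb R^n$, and put

$$
p_i(x,u)=a_i(x,u)-\min_{\tilde u}a_i(x,\tilde u),\qquad q_i(x,v)=\max_{\tilde v}b_i(x,\tilde v)-b_i(x,v).
$$

Comparison with $s=0$ shows that every extremal $s$ satisfies $\frac\alpha2\|s\|^2\le(L\alpha+Mh)\|s\|$, so $\|s\|\le\Lambda$. Hence all these functions are continuous. With $C_1=2M(1+\Lambda)$, we have

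$$
0\le p_i,q_i\le C_1h_i,\qquad 0\le V(t_i,\cdot)-A_i\le\tfrac12L^2\alpha,\qquad 0\le B_i-V(t_i,\cdot)\le\tfrac12L^2\alpha. \tag{11}
$$

**Lemma 1.** *There is $C_0=C_0(M,T)\ge1$ such that, with $\beta=C_0(\alpha+d/\alpha+\omega(d))$,*

$$
\begin{aligned}
r+A_{i+1}(x')&\le A_i(x)+p_i(x,u)+\beta h,\\
r+B_{i+1}(x')&\ge B_i(x)-q_i(x,v)-\beta h
\end{aligned} \tag{12}
$$

*for all $i\le m$ and all $x,u,v$. The first inequality also holds if $x'$ and $r$ are the endpoint and running cost of a motion of (1) on $[t_i,t_{i+1}]$ from $x$, with constant $u$ and measurable $v(\cdot)$. The symmetric statement holds for the second.*

*Proof.* We prove the first inequality. The second follows by exchanging the agents and changing the sign of the payoff.

Let $s$ attain $a_i(x,u)$. Testing the minimum in $A_{i+1}(x')$ with $s+(x'-x)/\alpha$ gives

$$
r+A_{i+1}(x')\le V(t_{i+1},x-\alpha s)+\tfrac\alpha2\|s\|^2+r+\langle s,x'-x\rangle+\frac{M^2h^2}{2\alpha}.
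$$

For a step of (5), $r+\langle s,x'-x\rangle=h\chi(u,v,s)$. For a motion of (1), this quantity is at most $h\max_v\chi(u,v,s)+Ch(d+\omega(d))$. In both cases,

$$
r+A_{i+1}(x')\le a_i(x,u)+Ch\big(\alpha+d/\alpha+\omega(d)\big). \tag{13}
$$

Now let $s$ attain $A_i(x)$, and put $y=x-\alpha s$. By (2), $\chi(\cdot,\cdot,s)$ has a saddle point $(u^*,v^*)$. The first formula in (4), tested with the constant control $v^*$, gives a control $u(\cdot)$ such that the motion from $(t_i,y)$ generated by $(u(\cdot),v^*)$ ends at a point $y'$ with

$$
\int_{t_i}^{t_{i+1}}f^0\,dt+V(t_{i+1},y')\le V(t_i,y)+\alpha h.
$$

This motion stays within $(\Lambda+M)\alpha$ of $x$, and $\chi(\cdot,v^*,s)\ge H(s)$. Therefore

$$
\int_{t_i}^{t_{i+1}}f^0\,dt+\langle s,y'-y\rangle\ge hH(s)-Ch(\alpha+\omega(d)).
$$

Test the minimum in $a_i(x,u^*)$ with $s'=s-(y'-y)/\alpha$. We have $x-\alpha s'=y'$, $\|s'-s\|\le Mh/\alpha$ and $\max_v\chi(u^*,v,s)=H(s)$. Hence

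$$
\begin{aligned}
a_i(x,u^*)&\le V(t_{i+1},y')+\tfrac\alpha2\|s\|^2-\langle s,y'-y\rangle+hH(s)+Ch^2/\alpha\\
&\le A_i(x)+Ch\big(\alpha+d/\alpha+\omega(d)\big).
\end{aligned}
$$

Since $a_i(x,u)\le p_i(x,u)+a_i(x,u^*)$, this and (13) prove the claim. ∎

**Guarantees.** Suppose that the first agent starts at $(\tau,w)$, $\tau\in\Delta$, and always chooses a zero of $p_i(x_i,\cdot)$. Sum the first inequality of (12) along the play and use (11) at both ends. In either game, the payoff is at most

$$
V(\tau,w)+\tfrac12L^2\alpha+\beta T\le V(\tau,w)+C\beta. \tag{14}
$$

Likewise, choosing zeros of $q_i(x_i,\cdot)$ guarantees the second agent at least $V(\tau,w)-C\beta$.

The next lemma turns these zeros into greedy sets. At a fixed position, write $p(u)=p_i(x,u)$ and $q(v)=q_i(x,v)$. Call a continuous function $F(u,v)$ *centered at* a number $W$ if

$$
F(u,v)\le W\ \text{ whenever }p(u)=0,\qquad F(u,v)\ge W\ \text{ whenever }q(v)=0.
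$$

An average of centered functions is centered at the corresponding average of their centers.

**Lemma 2.** *If $F$ is centered at $W$, then $\tilde F=F+\beta(p-q)$ has minimax and maximin equal to $W$. Its greedy sets are exactly $\{p=0\}$ and $\{q=0\}$. Also, $|\tilde F-F|\le C_1\beta h_i$.*

*Proof.* Evaluating at a zero of $q$ gives $\max_v\tilde F(u,v)\ge W+\beta p(u)$. If $p(u)=0$, then $\max_v\tilde F(u,v)\le W$. This proves the claims about the minimax, and the maximin is symmetric. The last bound follows from (11). ∎

## Appendix B. Proof of Theorem 1 a)–c)

We first prove c). We may assume $kd\le T$, since otherwise we can replace $k$ by $T/d$; this accounts for the term $d^{1/2}$ in (8). Put $\ell=kd$ and $\alpha=\sqrt k\,d$. Then $d/\alpha=\alpha/\ell=k^{-1/2}$ and $\alpha\le Tk^{-1/2}$. Therefore

$$
k^{-1/2}\le\beta\le C\big(k^{-1/2}+\omega(d)\big),\qquad d\le\alpha\le\beta\ell. \tag{15}
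$$

For each starting index $j$, we build an exact solution of both Bellman equations that stays close to $V$. We then average over recent starting indices to make the memory short.

**Step 1: exact solutions.** For $i\ge j$, put

$$
\underline z_i^{\,j}=A_i(x_i)-C_1d-\beta(t_i-t_j),\qquad\overline z_i^{\,j}=B_i(x_i)+C_1d+\beta(t_i-t_j).
$$

Starting from $z_j^j=V(t_j,x_j)$, define recursively

$$
\begin{aligned}
F_i^j(u,v)&=z_i^j+\big(p_i(x_i,u)-|z_i^j-\underline z_i^{\,j}|\big)_+-\big(q_i(x_i,v)-|\overline z_i^{\,j}-z_i^j|\big)_+,\\
z_{i+1}^j&=F_i^j(u_i,v_i)-r_i,
\end{aligned} \tag{16}
$$

where $(\cdot)_+$ is the positive part. Both $z_i^j$ and $F_i^j$ depend continuously on the entries of $\mathbf x_i$ with index at least $j$, and on no others. For every history, $F_i^j$ is additive in $(u,v)$ and centered at $z_i^j$.

We claim that, along a history that visits $D$,

$$
\underline z_i^{\,j}\le z_i^j\le\overline z_i^{\,j}. \tag{17}
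$$

For $i=j$, this follows from (11). Suppose it holds for $i$. By (11),

$$
\overline z_i^{\,j}-\underline z_i^{\,j}\ge2C_1d\ge p_i+q_i.
$$

So the interval $[\underline z_i^{\,j}+p_i,\ \overline z_i^{\,j}-q_i]$ is nonempty, and by (16), $F_i^j$ is the projection of $z_i^j$ onto it. Lemma 1 now gives

$$
z_{i+1}^j\ge\underline z_i^{\,j}+p_i(x_i,u_i)-r_i\ge\underline z_{i+1}^{\,j},\qquad z_{i+1}^j\le\overline z_i^{\,j}-q_i(x_i,v_i)-r_i\le\overline z_{i+1}^{\,j}.
$$

This proves (17). Together with (11) and (15), it implies

$$
|z_i^j-V(t_i,x_i)|\le C\beta\ell\qquad\text{if }t_i-t_j\le2\ell. \tag{18}
$$

**Step 2: averaging.** For $\theta\le T$, let $j(\theta)=\min\{j\ge0:t_j\ge\theta\}$. Define

$$
\widehat W_i=\frac1\ell\int_{t_i-\ell}^{t_i}z_i^{j(\theta)}\,d\theta,\qquad\widehat Q_i(u,v)=\frac1\ell\int_{t_i-\ell}^{t_i}F_i^{j(\theta)}(u,v)\,d\theta.
$$

These are finite convex combinations over indices $j$ with $t_i-\ell\le t_j\le t_i$. So they are continuous and have memory $\ell$. The function $\widehat Q_i$ is additive and centered at $\widehat W_i$.

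By (16), $\widehat Q_i(u_i,v_i)-r_i$ is the mean of $z_{i+1}^{j(\theta)}$ over $[t_i-\ell,t_i]$. The number $\widehat W_{i+1}$ is the mean of the same function over $[t_{i+1}-\ell,t_{i+1}]$. For $\theta\in(t_i,t_{i+1}]$, that function equals $V(t_{i+1},x_{i+1})$. Hence

$$
\widehat Q_i(u_i,v_i)-r_i-\widehat W_{i+1}=\frac1\ell\int_{t_i-\ell}^{t_{i+1}-\ell}\big(z_{i+1}^{j(\theta)}-V(t_{i+1},x_{i+1})\big)\,d\theta.
$$

In this integral, $t_{i+1}-t_{j(\theta)}\le\ell+h_i\le2\ell$. So, along histories that visit $D$, (18) gives

$$
|\widehat Q_i(u_i,v_i)-r_i-\widehat W_{i+1}|\le C\beta h_i,\qquad|\widehat W_i-V(t_i,x_i)|\le C\beta\ell. \tag{19}
$$

**Step 3: conclusion.** Put $Q_i=\widehat Q_i+\beta(p_i-q_i)$ for $i\le m$, and $Q_{m+1}=\widehat W_{m+1}$. This function has memory $kd$ and the form (7). By Lemma 2, its minimax and maximin both equal $\widehat W_i$, and its greedy sets are the zero sets of $p_i(x_i,\cdot)$ and $q_i(x_i,\cdot)$. Statement a) with $\varepsilon=C\beta$ follows from (19), Lemma 2 and $\ell\le T$. Statement b) follows from (14). By (15), this proves c).

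Finally, let $\sigma$ be merely continuous. After the reduction in Appendix A, it is bounded and uniformly continuous. Choose a bounded Lipschitz $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le\varepsilon T/4$. Replacing $\sigma$ by $\tilde\sigma$ changes every payoff, and hence the value, by at most $\varepsilon T/4$. Choose $k$ and $\delta$ so that the bound (8) for $\tilde\sigma$ is at most $\varepsilon/2$ when $d\le\delta$. The resulting Q-function satisfies a) and b) for the original game. ∎

## Appendix C. Proofs of Theorem 2 and Theorem 1 d)

At a position $(t_i,x)$, put $e(u,v)=r+V(t_{i+1},x')-V(t_i,x)$ and

$$
Q_i^\circ(x,u,v)=V(t_i,x)+
\begin{cases}
p(u)-q(v)&\text{if (3) holds},\\
\max\{-q(v),\min\{e(u,v),p(u)\}\}&\text{otherwise}.
\end{cases}
$$

This function is continuous and centered at $V(t_i,x)$. By (11) and the Lipschitz continuity of $V$, its normalized error

$$
E_i(x)=h_i^{-1}\max_{u,v}|Q_i^\circ(x,u,v)-r-V(t_{i+1},x')|
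$$

is at most $C$. The error is small where $V$ is nearly affine in $x$.

**Lemma 3.** *Suppose that, for some $\|s\|\le L$ and $\eta\in(0,1]$,*

$$
|V(t_{i+1},y)-V(t_{i+1},x)-\langle s,y-x\rangle|\le\eta\,(\|y-x\|+h_i)\quad\text{whenever }\|y-x\|\le\Lambda\alpha. \tag{20}
$$

*Then $E_i(x)\le C(\sqrt\eta+\beta)$.*

*Proof.* Write $\vartheta=\sqrt\eta+\beta$. By (20), every motion from $(t_i,x)$ satisfies

$$
\int_{t_i}^{t_{i+1}}f^0\,dt+V(t_{i+1},x(t_{i+1}))=V(t_{i+1},x)+\int_{t_i}^{t_{i+1}}\chi(u(t),v(t),s)\,dt+O(\vartheta h).
$$

Use the two components of a saddle point of $\chi(\cdot,\cdot,s)$ as constant strategies in the two formulas (4). This gives $V(t_i,x)=V(t_{i+1},x)+hH(s)+O(\vartheta h)$. Applying (20) to $y=x'$, we obtain

$$
e(u,v)=h\big(\chi(u,v,s)-H(s)\big)+O(\vartheta h). \tag{21}
$$

Next, put $\bar\chi(u,\zeta)=\max_v\chi(u,v,\zeta)$, which is $M$-Lipschitz in $\zeta$. For $\|\zeta\|\le\Lambda$, (20) gives

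$$
V(t_{i+1},x-\alpha\zeta)+\tfrac\alpha2\|\zeta\|^2=V(t_{i+1},x)+\tfrac\alpha2\big(\|\zeta-s\|^2-\|s\|^2\big)+O(\eta\alpha).
$$

Let $\zeta_u$ attain $a_i(x,u)$. Comparing $\zeta_u$ with $s$ yields $\frac\alpha2\|\zeta_u-s\|^2\le C\eta\alpha+Mh\|\zeta_u-s\|$, so $\|\zeta_u-s\|\le C\vartheta$. For any $u$ and $\tilde u$, testing $a_i(x,u)$ with $\zeta_{\tilde u}$ now gives

$$
a_i(x,u)-a_i(x,\tilde u)\le h\big(\bar\chi(u,s)-\bar\chi(\tilde u,s)\big)+C\vartheta h.
$$

Thus $a_i(x,\cdot)-h\bar\chi(\cdot,s)$ is constant up to $O(\vartheta h)$. This and the symmetric argument for $b_i$ show that

$$
p(u)=h\big(\max_v\chi(u,v,s)-H(s)\big)+O(\vartheta h),\qquad q(v)=h\big(H(s)-\min_u\chi(u,v,s)\big)+O(\vartheta h).
$$

By (21), $e$ lies within $C\vartheta h$ of the interval $[-q,p]$. Under (3), $\chi$ is additive in $(u,v)$, and the same formulas give $e=p-q+O(\vartheta h)$. The claim follows in both cases. ∎

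Let $K\subset[0,T]\times D$ be a compact set of regular positions, and let $\eta\in(0,1]$. Cover $K$ by finitely many neighborhoods in which the remainder in the definition of regularity is at most $\eta\|y-x\|$. A Lebesgue number of this cover gives $\varrho>0$ such that (20) holds, for a suitable $s$, whenever

$$
\operatorname{dist}((t_i,x),K)\le\varrho,\qquad d\le\varrho,\qquad\Lambda\alpha\le\varrho. \tag{22}
$$

**Proof of Theorem 2.** Take $\alpha=\sqrt{Td}$, so that $\beta\le C(d^{1/2}+\omega(d))$. Put $Q_i=Q_i^\circ+\beta(p_i-q_i)$ and $Q_{m+1}=\sigma$. Lemma 2 and (14) give a) and b). They also give $\mathcal E^\Delta(t,x)\le E_i(x)+C_1\beta\le C$.

Suppose that $V$ is differentiable at $(t,x)$, with $t\in[t_i,t_{i+1})$. Expand $V(t_{i+1},y)$ and $V(t_{i+1},x)$ about $(t,x)$ and subtract. This gives (20) with $s=\nabla_xV(t,x)$ and with $\eta\to0$ as $d\to0$. By Lemma 3, $\mathcal E^\Delta(t,x)\to0$. Rademacher's theorem and dominated convergence give convergence almost everywhere and in $L^p$. Uniform convergence on $K$ follows from (22) and Lemma 3. ∎

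**Proof of Theorem 1 d).** Use $\ell,\alpha,\beta$ from Appendix B. Take $\eta=1/k$, so that $\sqrt\eta\le\beta$, and choose $\varrho$ as in (22). Let $d$ be so small that $\ell\le\min(T,\varrho)$ and $\Lambda\alpha\le\varrho$. Write $V_i=V(t_i,x_i)$ and put

$$
\begin{gathered}
\varphi_i=\min\{1,\operatorname{dist}((t_i,x_i),K)/\varrho\},\\
F_i=\varphi_i\widehat Q_i+(1-\varphi_i)Q_i^\circ,\qquad W_i=\varphi_i\widehat W_i+(1-\varphi_i)V_i.
\end{gathered}
$$

Then $F_i$ is centered at $W_i$, and

$$
\begin{aligned}
F_i-r_i-W_{i+1}={}&\varphi_i(\widehat Q_i-r_i-\widehat W_{i+1})+(1-\varphi_i)(Q_i^\circ-r_i-V_{i+1})\\
&+(\varphi_i-\varphi_{i+1})(\widehat W_{i+1}-V_{i+1}).
\end{aligned}
$$

Along histories that visit $D$, each term is $O(\beta h_i)$. For the first, use (19). The second vanishes unless (22) holds, and then Lemma 3 applies. For the third, use $|\varphi_i-\varphi_{i+1}|\le(1+M)h_i/\varrho$, (19) and $\ell\le\varrho$.

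Put $Q_i=F_i+\beta(p_i-q_i)$ and $Q_{m+1}=W_{m+1}$, and conclude as in Step 3 of Appendix B. On $K$ we have $\varphi_i=0$, which gives the additional properties. Under (3), all the terms of $Q_i$ are additive. ∎

**Terminal positions are regular if $\sigma\in C^1$.** Consider motions $x(\cdot)$ and $y(\cdot)$ from $(t,x)$ and $(t,y)$ under the same controls. By Gronwall's inequality, $y(T)-x(T)=y-x+O((T-t)\|y-x\|)$, and the running costs differ by $O((T-t)\|y-x\|)$. As $(t,x,y)\to(T,x_*,x_*)$ with $x_*\in D$, the payoffs therefore differ by $\langle\nabla\sigma(x_*),y-x\rangle+o(\|y-x\|)$, uniformly in the controls. By (4) with $t'=T$, the same holds for $V(t,y)-V(t,x)$.

## Appendix D. Proof of Theorem 3 a)

For a function $F$ of the next state or the next history, put

$$
\mathcal T^+F=\min_u\max_v\,(r+F),\qquad\mathcal T^-F=\max_v\min_u\,(r+F).
$$

Both operators are monotone and commute with adding constants.

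Let $Q$ be $\varepsilon$-shared on $D$, with any memory, on a uniform partition of $[0,1]$. Put $W_i=\min_u\max_vQ_i$. Consider histories that stay in $D$, as do all their continuations. The first inequality in (6) shows that $W_i$ is within $\varepsilon h$ of $\mathcal T^+W_{i+1}$, and that $\max_v\min_uQ_i$ is within $\varepsilon h$ of $\mathcal T^-W_{i+1}$. The two inequalities at stage $i-1$ give $|W_i-\max_v\min_uQ_i|\le2\varepsilon h$. Hence, for $1\le i\le m$,

$$
|W_i-\mathcal T^+W_{i+1}|\le\varepsilon h,\qquad|W_i-\mathcal T^-W_{i+1}|\le3\varepsilon h. \tag{23}
$$

Iterating and using the terminal condition, we get

$$
|W_i-(\mathcal T^+)^{m+1-i}\sigma|\le2\varepsilon,\qquad|W_i-(\mathcal T^-)^{m+1-i}\sigma|\le4\varepsilon. \tag{24}
$$

Now take game (9), memory $0$ and $D=[-4,4]$. Plays that start in $[-1,1]$ stay in $D$. We show that (23) keeps the minimum of $W_i$ small, although the true minimum grows backward in time.

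Let $1\le i\le m-1$ and $|x|\le1-h$. Choose $u$ attaining $\mathcal T^+W_{i+2}(x)$ and put $y=x+hu$. Then

$$
\mathcal T^+W_{i+2}(x)=\max_{|v'|\le2}W_{i+2}(y+hv').
$$

In the two-step game defining $\mathcal T^-\mathcal T^+W_{i+2}(y)$, the first agent sees the opponent's first action $v$. It can play $-v/2$ in both steps, which cancels that action. Hence $\mathcal T^-\mathcal T^+W_{i+2}(y)\le\mathcal T^+W_{i+2}(x)$. By (23),

$$
W_i(y)\le W_{i+1}(x)+5\varepsilon h,\qquad|y-x|\le h.
$$

Start from $W_m(0)\le4h^2+\varepsilon+\varepsilon h$ and apply this $m-1$ times. We obtain $y\in[-1,1]$ with $W_1(y)\le4h^2+6\varepsilon$.

On the other hand, one of the constant actions $v=\pm2$ moves the state away from zero at speed at least $1$. So $(\mathcal T^+)^m\sigma(y)\ge(1-h)^2$. By (24),

$$
8\varepsilon\ge(1-h)^2-4h^2>0.89,
$$

and therefore $\varepsilon>1/10$. ∎

The same game with $\sigma(x)=|x|$ explains the terminal tolerance in our definition. There $\mathcal T^+\sigma(0)=2h$ and $\mathcal T^-\sigma(0)=h$. If $Q_{m+1}=\sigma$, then (23) forces $\varepsilon\ge1/4$, whatever the memory.

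## Appendix E. Proof of Theorem 3 b)

In game (10),

$$
\chi=v^{(1)}\big(s_1u^{(1)}+u^{(2)}\big)+s_1\gamma v^{(2)}.
$$

Either agent can make the first term vanish, so (2) holds with $H=|s_1\gamma|$.

Fix $\gamma\in[0,1]$ and regard $y$ as the state. Plays that start in $[-2,2]$ stay in $[-4,4]$, and the action $v=0$ keeps the state at rest at no cost. Write $\mathcal M_\rho G(y)=\max_{|y'-y|\le\rho}G(y')$. In $\mathcal T^-$, the second agent can take $v^{(1)}=0$, and the first can answer any $v$ by $u=(0,\pm1)$ with $u^{(2)}v^{(1)}\le0$. Hence, on functions of $y$,

$$
\mathcal T^-=\mathcal M_{\gamma h},\qquad(\mathcal T^-)^j\sigma(y)=|y|+\gamma jh. \tag{25}
$$

The next lemma shows that $\mathcal T^+$ raises a sharp minimum, however small $\gamma$ is.

**Lemma 4.** *Let $N\ge1$ be an integer with $\lambda:=Nh\le1/4$, and let $0\le\nu\le\lambda/2$. Let $G$ be continuous, with $G\ge\mu$ and $\mathcal M_\lambda G\ge\mu+\nu$ on $[-1,1]$. Then $(\mathcal T^+)^jG\ge\mu+\nu/2$ on $[-\frac12,\frac12]$ for every $j\ge2N^2$.*

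*Proof.* We give a strategy for the second agent, who sees $u$ before choosing $v$. Let $|y_0|\le1/2$. If $G(y_0)\ge\mu+\nu$, it plays $v=0$ throughout.

Otherwise, let $(y_-,y_+)$ be the largest open interval around $y_0$ on which $G<\mu+\nu$. The assumption on $\mathcal M_\lambda G$ gives $y_+-y_-\le2\lambda$. So $[y_-,y_+]\subset[-1,1]$ and $G(y_\pm)=\mu+\nu$. Put

$$
\psi(y)=\kappa(y-y_-)(y-y_+),\qquad\kappa=\nu/(2\lambda^2).
$$

On $[y_-,y_+]$ we have $-\nu/2\le\psi\le0$ and $|\psi'|\le1/2$. Also, $\kappa h\le1/4$.

Let $I$ denote the accumulated running cost. A step with $v^{(2)}=0$ changes $I+\psi(y)$ by

$$
hv^{(1)}\big(u^{(2)}+\psi'(y)u^{(1)}\big)+\kappa h^2\big(u^{(1)}v^{(1)}\big)^2.
$$

Choose $v^{(1)}=\pm1$ so that the first term is nonnegative. If $|u^{(1)}|=1$, the second term equals $\kappa h^2$. If $|u^{(2)}|=1$, the first is at least $h/2$. In both cases, the change is at least $\kappa h^2$.

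If this step would leave $(y_-,y_+)$, reduce $|v^{(1)}|$ so as to land on an endpoint, and play $v=0$ afterwards. Then $I+\psi$ has never decreased, so $I\ge-\nu/2$ and the payoff is at least $\mu+\nu/2$. If no endpoint is reached, then at the end

$$
I\ge I+\psi\ge-\nu/2+2N^2\kappa h^2=\nu/2,
$$

and the payoff is again at least $\mu+\nu/2$. ∎

**The bound in $h$.** Take $\gamma=0$ and $N=\lfloor h^{-1/2}/4\rfloor$. Then $N\ge h^{-1/2}/8$ and $2N^2\le m$. Lemma 4 with $G=|y|$, $\mu=0$ and $\nu=\lambda/2$ gives

$$
(\mathcal T^+)^j\sigma(0)\ge\sqrt h/32\qquad\text{for }j=m,\ m+1.
$$

Since $(\mathcal T^-)^m\sigma(0)=0$, (24) with $i=1$ yields

$$
\varepsilon\ge\sqrt h/192. \tag{26}
$$

No policy of the second agent guarantees more than $(\mathcal T^-)^{m+1}\sigma(0)=0$. Letting $h\to0$ in Theorem 2 b), we get $V(0,0)\le0$. No policy of the first agent guarantees less than $(\mathcal T^+)^{m+1}\sigma(0)\ge\sqrt h/32$. This proves the claim about policies.

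**The bound in $k$.** Put $N=\lceil\sqrt k\rceil$ and $j=2N^2$, so that $k\le j\le8k$. If $m<100j$, then $1/h\le800k$, and (26) already proves the theorem. So assume that $\bar l:=\lfloor m/j\rfloor\ge100$. Put

$$
\gamma=\frac1{20N},\qquad\lambda=Nh,\qquad\rho=\gamma jh=\frac\lambda{10},\qquad\vartheta=5\varepsilon jh.
$$

Suppose, for a contradiction, that $\varepsilon\le\gamma/1000$. Since $jh\le1/100$ and $\bar ljh\ge0.99$, we have

$$
\lambda\le1/4,\qquad\vartheta\le\rho/200,\qquad10\varepsilon\le\bar l\rho/50. \tag{27}
$$

*Removing the memory.* Let $i_l=m+1-lj$. For $1\le l\le\bar l$, define $G_l=(\mathcal T^+)^jW_{i_{l-1}}$. This is a function of the history $\mathbf x_{i_l}$. Because $j\ge k$, it depends only on the last state of that history. Evaluating it on histories at rest shows that it is a continuous function of $y$.

By (23), $|W_{i_l}-G_l|\le\varepsilon jh$. Combining this with (23)–(25), we obtain on $[-2,2]$

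$$
|G_{l+1}-(\mathcal T^+)^jG_l|\le\vartheta,\qquad|G_{l+1}-\mathcal M_\rho G_l|\le\vartheta,\qquad\big|G_l(y)-|y|-l\rho\big|\le5\varepsilon. \tag{28}
$$

*A recursion for the minima.* Put $\mu_l=\min_{[-1,1]}G_l$. By (28), $|\mu_l-l\rho|\le5\varepsilon$, the minimum is attained in $[-\frac12,\frac12]$, and

$$
g_l:=\mu_{l+1}-\mu_l+\vartheta\ge0.
$$

Let $1\le l\le\bar l-10$. Ten applications of the middle inequality in (28) give $\mathcal M_\lambda G_l\ge\mu_{l+10}-10\vartheta$ on $[-1,1]$. Set

$$
\nu=\min\{\mu_{l+10}-\mu_l-10\vartheta,\ 5\rho\}.
$$

If $\nu\ge0$, Lemma 4 and the first inequality in (28) give $2g_l\ge\nu$. If $\nu<0$, this bound is trivial. With $S_l=g_{l+1}+\dots+g_{l+9}$, it reads $2g_l\ge\min\{g_l+S_l-20\vartheta,\ 5\rho\}$. By (27),

$$
g_l\ge\min\{S_l-\rho/10,\ 5\rho/2\}. \tag{29}
$$

*The contradiction.* Put $l_1=\lceil\bar l/2\rceil$ and $P=\lfloor(\bar l-l_1-1)/9\rfloor$, so that $9P\ge0.4\,\bar l$. By (27),

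$$
\sum_{a=0}^{P-1}S_{l_1+9a}\ge\mu_{l_1+9P+1}-\mu_{l_1+1}\ge9P\rho-10\varepsilon\ge8P\rho.
$$

So $S_{l_0}\ge8\rho$ for some $l_0\in[\bar l/2,\ \bar l-10]$. Then (29) gives $g_{l_0}\ge5\rho/2$, and next $g_{l_0-1}\ge2\rho$. It also shows that $g_{l+1},g_{l+2}\ge2\rho$ implies $g_l\ge2\rho$. Hence $g_l\ge2\rho$ for all $1\le l\le l_0$, and

$$
l_0(2\rho-\vartheta)\le\mu_{l_0+1}-\mu_1\le l_0\rho+10\varepsilon.
$$

Since $l_0\ge\bar l/2$, this contradicts (27).

Therefore $\varepsilon>\gamma/1000\ge k^{-1/2}/40000$. Together with (26), this completes the proof. ∎
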